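# Tame Analog versus Discrete Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that two analog gates can replace $\Omega(\log n)$ threshold gates. We determine how large this gap can become for *tame* (o-minimal) activation functions. For every $h(n)=2^{o(n)}$ there is a tame sigmoid, depending on $h$, for which two gates with weights at most $2^n$ compute a (non-explicit) $n$-bit function that requires more than $h(n)$ threshold gates.

This is optimal: for every tame Lipschitz activation, nets of constant size with weights $2^{O(n)}$ and constant separation can be simulated by $2^{o(n)}$ threshold gates. With polynomial weights the corresponding limit is $n^{o(1)}$. For constant-size nets that read a constant number of $n$-bit integers, the subexponential simulation holds for all tame activations and arbitrary real weights, and it becomes polynomial for the standard sigmoid.

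## 1 Introduction.

An analog neuron passes on a real number, whereas a discrete neuron passes on one bit. We ask how many gates this difference can save when a feedforward network computes a Boolean function. We use the model of (DasGupta and Schnitger 1996).

**Definition 1.1** *Let $\gamma:\mathbb R\to\mathbb R$.*

(a) *A $\gamma$-net is an acyclic network with binary inputs and one output gate. Every gate forms a real affine combination of inputs and of values of earlier gates. The coefficients are its weights. The output gate returns this combination, and every other gate applies $\gamma$ to it. The size is the number of gates.*

(b) *The net computes a Boolean function $f$ with separation $\rho>0$ if, for some real $t_C$, its output is at least $t_C+\rho$ on $f^{-1}(1)$ and at most $t_C-\rho$ on $f^{-1}(0)$.*

In a *threshold network* every gate, including the output gate, returns 1 if its affine combination is nonnegative and 0 otherwise. We never restrict the depth or the weights of a threshold network. The standard sigmoid is $\sigma(t)=1/(1+e^{-t})$.

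Sontag (1990) asked whether a constant number of $\sigma$-gates can replace an unbounded number of threshold gates. This was shown for depth two in (Maass *et al.* 1991) and for arbitrary depth in (DasGupta and Schnitger 1996). The latter paper proves that unary squaring requires $\Omega(\log n)$ threshold gates. Two $\gamma$-gates with polynomial weights compute it with constant separation, provided $\gamma$ is $C^3$ near a point where $\gamma''\neq0$. The authors propose binary squaring as a candidate for a larger gap.

Further separations are known for nets of growing size. Selection has $\sigma$-nets of size $O(\sqrt n)$ and requires $\Omega(n/\log n)$ threshold gates (Koiran 1996). Inner product modulo two has $\sigma$-nets of size $O(\sqrt{n\log n})$ and requires $\Omega(n)$ threshold gates (Li *et al.* 2026). Lower bounds from communication complexity, such as the bound for integer inner products in (Chattopadhyay *et al.* 2019), are at most linear.

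In the other direction, nets of constant depth with piecewise polynomial activations and arbitrary real weights have polynomial simulations (Maass 1997). No polynomial simulation is known for $\sigma$-nets with arbitrary weights (Li *et al.* 2026).

Some restriction on $\gamma$ is needed to make the question meaningful. For the sigmoid of (Maiorov and Pinkus 1999), nets of constant size compute all Boolean functions. The usual way to exclude such examples goes back to (Macintyre and Sontag 1993).

**Definition 1.2** (a) *An expansion of the ordered field of reals is o-minimal if every subset of $\mathbb R$ that is first-order definable in it, with real parameters, is a finite union of points and intervals. A function is tame if it is definable in some o-minimal expansion.*

(b) *A tame sigmoid is a tame $C^3$ function $\gamma:\mathbb R\to\mathbb R$ with $\gamma'>0$ that equals $\sigma$ outside $[-1,2]$.*

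The functions $\sigma$, $\arctan$, $\max(0,t)$ and $\log(1+e^t)$ are tame, and so is the restriction of an analytic function to a compact interval (van den Dries and Miller 1994). Every tame sigmoid is Lipschitz and satisfies the hypothesis of DasGupta and Schnitger. With a tame activation, every fixed architecture has finite VC dimension on real inputs. We study the following question.

- How many threshold gates can be replaced by a constant number of tame analog gates?

The nets for unary and binary squaring see their input only through two integers. Our examples share this property.

**Definition 1.3** *A net reads $k$ integers of $n$ bits if there are affine forms $X_1,\dots,X_k$ in the input bits, with values in $\{0,\dots,2^n-1\}$, such that the contribution of the input bits to each gate is a real affine function of $X_1,\dots,X_k$.*

Our first result replaces the logarithmic gap by any subexponential one.

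**Theorem 1.1** *For every $h(n)=2^{o(n)}$ there are a tame sigmoid $\gamma$ and functions $f_n:\{0,1\}^n\to\{0,1\}$ with the following properties for all large $n$. Every threshold network for $f_n$ has more than $h(n)$ gates. But $f_n$ is computed with separation $1/2$ by a $\gamma$-net that has two gates, reads two integers of $n$ bits, and has weights of absolute value at most $2^n$.*

The condition $h(n)=2^{o(n)}$ cannot be relaxed.

**Theorem 1.2** *Fix a tame $\gamma$, integers $s,k$ and $\varepsilon>0$. Let $f$ be computed by a $\gamma$-net with $s$ gates.*

(a) *If the net reads $k$ integers of $n$ bits, then $f$ has a threshold network of size $O(2^{\varepsilon n})$, whatever the weights and the separation.*

(b) *Let $\gamma$ be Lipschitz and $W\ge2$. If the net has at most $W$ inputs, real weights of absolute value at most $W$ and separation at least $1/W$, then $f$ has a threshold network of size $O(W^\varepsilon)$.*

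These theorems also cover the original setting of polynomial weights. Apply Theorem 1.1 to $\lfloor\log_2n\rfloor$ bits and add dummy inputs. For every $h(n)=n^{o(1)}$ we get a tame sigmoid for which two gates, with weights at most $n$ and separation $1/2$, replace more than $h(n)$ threshold gates. By Theorem 1.2(b), no tame sigmoid reaches $n^{\Omega(1)}$ with constant size, polynomial weights and constant separation.

With unbounded weights, the standard sigmoid behaves very differently from its piecewise analytic perturbations.

**Theorem 1.3** (a) *For every $h(n)=2^{o(n)}$ there is a piecewise analytic tame sigmoid $\gamma$ with the following property. For infinitely many $n$, some two-gate $\gamma$-net that reads two integers of $n$ bits computes an $n$-bit function requiring more than $h(n)$ threshold gates. No bound on the weights is claimed.*

(b) *Fix $s$ and $k$. Every function computed by a $\sigma$-net with $s$ gates that reads $k$ integers of $n$ bits has a threshold network of size $n^{O(1)}$, whatever the weights and the separation.*

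Part (b) applies, for example, to every constant-size $\sigma$-net whose weights on the input bits are integers of polynomial length. All other weights may be arbitrary reals.

Our lower bounds are not explicit and do not apply to $\sigma$ itself. They cannot be obtained by counting the nets for a fixed tame activation: by the finite VC dimension, nets of constant size that read two given integers compute only $2^{O(n)}$ functions. We count over activations instead. Theorem 1.1 combines the bump functions of (Kolmogorov and Tikhomirov 1959) with a criterion of Le Gal (2010), which lets us make the resulting function tame. Theorem 1.3(a) adapts the idea behind analytic functions with many rational points on their graphs (Bombieri and Pila 1989; Surroca 2006).

For the simulations, numerical approximation is not enough, because inputs may lie arbitrarily close to the decision boundary. We use the method of (Bombieri and Pila 1989; Pila and Wilkie 2006) to place these inputs on few algebraic hypersurfaces, and then recurse on the dimension. The outcome is that every tame set agrees, on a grid, with a semialgebraic set of low complexity (Theorem 4.1).

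Section 2 constructs the activations and the two-gate nets. Section 3 proves the lower bounds, and Section 4 proves the simulations.

## 2 Computing Graph Comparisons by $\gamma$-nets

Let $0<m<n$. We read an $n$-bit input as a pair of integers $0\le X<2^m$ and $0\le Y<2^{n-m}$. For $g:[0,1]\to\mathbb R$ and $0\le\theta<1$, define the *graph comparison*

$$GR_{m,n}(g,\theta)=\{(X,Y):\ 2^{n-m}g(X/2^m)\ge Y+\theta\}.$$

For $g(t)=t^2$, $n=3m$ and $\theta=0$ this is binary squaring, $X^2\ge Y$.

**Theorem 2.1** *Let $\gamma=g$ on $[0,1]$. Then $GR_{m,n}(g,\theta)$ is computed by a two-gate $\gamma$-net that reads $X$ and $Y$ and has weights of absolute value at most $2^n$. For a suitable $\theta$, the separation is at least $1/2$.*

**Proof.** The first gate computes $u=\gamma(X/2^m)$ and the output gate computes $2^nu-2^m(Y+\theta)$. The output is nonnegative exactly on $GR_{m,n}(g,\theta)$. Since there are finitely many inputs, some $t_C$ gives positive separation.

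Modulo 1, the $2^m$ numbers $2^{n-m}g(X/2^m)$ leave a gap of length at least $2^{-m}$. If $\theta$ is its midpoint, then every output has absolute value at least $1/2$. ♠

Write $\|g\|_3$ for the maximum of $|g^{(j)}(t)|$ over $0\le j\le3$ and $t\in[0,1]$.

**Proposition 2.1** *There is a constant $0<\delta_0<1/4$ such that every tame $C^3$ function $g$ on $[0,1]$ with $\|g-\sigma\|_3<\delta_0$ extends to a tame sigmoid. If $g$ is analytic, the extension is piecewise analytic.*

**Proof.** Put $\gamma=\sigma+e$, where $e=g-\sigma$ on $[0,1]$ and $e=0$ outside $[-1,2]$. On $[-1,0]$ and $[1,2]$, let $e$ be the polynomial of degree at most 7 that matches the derivatives of orders $0,\dots,3$ at both ends. Then $|e'|=O(\delta_0)$. As $\sigma'$ has a positive minimum on $[-1,2]$, we have $\gamma'>0$ for small $\delta_0$. An o-minimal structure remains o-minimal when the exponential function is added (Speissegger 1999). Hence $\gamma$ is tame. ♠

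Every $g$ with $\|g-\sigma\|_3<\delta_0$ maps $[0,1]$ into $(1/4,1)$. To obtain tame functions we use the following criterion.

**Fact 2.1** (Le Gal 2010) *Let $g\in C^\infty(\mathbb R)$. Suppose that for all distinct reals $t_1,\dots,t_k$ there is a constant $C$ such that, for every $r\ge0$, the $k(r+2)$ numbers*

$$t_i,\quad g^{(j)}(t_i)\qquad(1\le i\le k,\ 0\le j\le r)\tag{1}$$

*generate a field of transcendence degree at least $k(r+2)-C$ over $\mathbb Q$. Then the restriction of $g$ to $[0,1]$ is tame.*

Le Gal shows by transversality that this condition is generic. We need a probabilistic version of his argument.

**Proposition 2.2** *Let $g_0\in C^\infty(\mathbb R)$ and $\delta>0$. Let $a(t)=\sum_{i\ge0}\xi_it^i/i!$, where the $\xi_i$ are independent and uniform in $[-\delta,\delta]$. With probability one, the restriction of $g=g_0+a$ to $[0,1]$ is tame.*

**Proof.** We verify the condition with $C=k$. Put $d=k(r+1)$. If the numbers (1) have transcendence degree less than $d$, then they form a point of a real algebraic set $V\subseteq\mathbb R^{k+d}$ that is defined over $\mathbb Q$ and has dimension less than $d$. There are countably many triples $(k,r,V)$, so we may fix one.

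Fix also all $\xi_i$ with $i\ge d$. Then $g=g_1+p$, where $g_1$ is a fixed smooth function and $p$ is a random polynomial of degree less than $d$. The coefficient vector of $p$ has a density on $\mathbb R^d$.

By Hermite interpolation, the numbers (1) determine $p$. They do so through a smooth map $\Psi$ defined on the open subset of $\mathbb R^{k+d}$ where the $t_i$ are distinct. Thus, if (1) lies in $V$ for some distinct $t_1,\dots,t_k$, then $p$ lies in the image of $V$ under $\Psi$. But $V$ is a finite union of manifolds of dimension less than $d$, so this image has measure zero in $\mathbb R^d$. ♠

## 3 Lower Bounds for "Graph Comparison"

Both lower bounds use the same standard count.

**Proposition 3.1** *Let $8\le n\le2^{m/4}$. At most $2^{2^{m-1}}$ functions of $n$ bits have threshold networks of size at most $2^{m/4}$.*

**Proof.** There are at most $2^{q^2}$ threshold functions of $q\ge2$ variables (Muroga 1971). Put $T=\lfloor2^{m/4}\rfloor$ and pad each network to $T$ gates. Every gate is a threshold function of at most $2T$ variables. So there are at most $2^{4T^3}$ functions, and $4T^3\le T^4/2\le2^{m-1}$. ♠

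We call these functions *easy*.

**Proof of Theorem 1.1.** Put $m=m_n=\lceil4\log_2\max(h(n),n)\rceil$, so that $m_n=o(n)$. Fix a $C^\infty$ function $\psi$ with $\psi(0)=1$ and support in $(-1/2,1/2)$. Choose independent uniform signs $s_{n,X}\in\{-1,1\}$ and set

$$w_n(t)=2^{m_n-n}\sum_{0\le X<2^{m_n}}s_{n,X}\,\psi(2^{m_n}t-X),\qquad g=\sigma+a+\sum_{n\ge n_0}w_n.$$

Here $a$ is the random function of Proposition 2.2, chosen independently of the signs.

The terms of $w_n$ have disjoint supports. Hence, for each fixed $r$, the $r$-th derivative of $w_n$ is $O(2^{(r+1)m_n-n})$. These bounds are summable over $n$, so $g\in C^\infty(\mathbb R)$. Choose $\delta$ small and $n_0\ge8$ large enough that $\|g-\sigma\|_3<\delta_0$ for every outcome, and $m_n\le n-2$ for all $n\ge n_0$.

Fix $n\ge n_0$ and write $v_X=2^{n-m}g(X/2^m)$. Then

$$v_X=c_X+s_{n,X},\tag{2}$$

where $c_X$ does not depend on any sign of level $n$. Say that an $n$-bit function $f$ *fits* $g$ if, for every $X$, there is a largest $Y$ with $f(X,Y)=1$, and this $Y$ satisfies

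$$Y\le v_X<Y+2.$$

Every $GR_{m,n}(g,\theta)$ fits $g$. Indeed, $1<v_X<2^{n-m}$, so the largest accepted $Y$ is $\lfloor v_X-\theta\rfloor$.

Now fix $f$ and all random choices except the signs of level $n$. By (2), the two possible values of $v_X$ differ by exactly 2. At most one of them lies in $[Y,Y+2)$. Hence $f$ fits $g$ with probability at most $2^{-2^m}$. By Proposition 3.1, the probability that some easy $n$-bit function fits $g$ is at most

$$2^{2^{m-1}}\cdot2^{-2^m}\le2^{-n}.$$

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $n$. By Fubini's theorem we can fix all signs so that the same holds for almost every $a$. Proposition 2.2 then gives one such $a$ for which $g$ is tame on $[0,1]$.

Extend this restriction to a tame sigmoid $\gamma$ by Proposition 2.1. Let $f_n=GR_{m_n,n}(g,\theta_n)$, with $\theta_n$ supplied by Theorem 2.1. The required two-gate net exists. For all large $n$ the function $f_n$ is not easy, so it needs more than $2^{m_n/4}\ge h(n)$ threshold gates. ♠

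Bump functions are not analytic. For the next proof we first place many grid points exactly on the graph of a polynomial. An arbitrarily small perturbation then decides all these ties as we wish.

**Proof of Theorem 1.3(a).** The entire functions that are real on $\mathbb R$ form a complete metrizable space under locally uniform convergence. Let $\mathcal U$ be its nonempty open subset defined by $\|g-\sigma\|_3<\delta_0$. Let $\mathcal U_j$ be the interior of the set of those $g\in\mathcal U$ for which some $GR_{m,n}(g,0)$ with $n\ge j$ requires more than $h(n)$ threshold gates. We show that $\mathcal U_j$ is dense in $\mathcal U$.

Polynomials with dyadic rational coefficients are dense. Let $p\in\mathcal U$ be such a polynomial, and choose integers $A,D\ge1$ with $2^Ap\in\mathbb Z[t]$ and $\deg p\le D$. Put $n=A+(D+1)m$. For large $m$ we have $n\ge\max(j,8)$ and $2^{m/4}\ge\max(h(n),n)$. For each $X<2^m$, the number

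$$Y_X=2^{n-m}p(X/2^m)$$

is an integer strictly between $0$ and $2^{n-m}$.

By Proposition 3.1 there is a sign vector $(s_X)$ such that no easy function accepts exactly those points $(X,Y_X)$ with $s_X=1$. Consider the open set of all $g\in\mathcal U$ with

$$s_X\cdot(g-p)(X/2^m)>0\quad\text{for all }X.$$

For each such $g$, the function $GR_{m,n}(g,0)$ accepts $(X,Y_X)$ exactly when $s_X=1$, so it is not easy. This open set therefore lies in $\mathcal U_j$. It contains $p+\tau q$ for all small $\tau>0$, where $q$ is a polynomial with $q(X/2^m)=s_X$. This proves density.

By Baire's theorem some $g$ lies in every $\mathcal U_j$. Its restriction to $[0,1]$ is tame, and we apply Proposition 2.1 and Theorem 2.1. ♠

## 4 Simulating Tame Nets by Threshold Networks

A semialgebraic set has *complexity* at most $t$ if it is defined by a Boolean formula with at most $t$ atoms $P\ge0$, where each $P$ is a real polynomial of degree at most $t$. Let $\Gamma_n=\{0,2^{-n},\dots,1-2^{-n}\}$. We say that $S\subseteq\mathbb R^k$ *represents* $F\subseteq[0,1]^k$ if $S\cap\Gamma_n^k=F\cap\Gamma_n^k$. A *definable family* is the family of fibres of one set definable in an o-minimal structure.

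An *$r$-chart* is a $C^r$ map $\phi:(0,1)^{k-1}\to[0,1]^k$ with $|\partial^\alpha\phi_i|\le\alpha!$ for all $i$ and all $|\alpha|\le r$. An *$(r,\eta)$-cover* of $Z\subseteq[0,1]^k$ is a set of $r$-charts such that every point of $Z$ is within $\eta$, in the maximum norm, of a point in one of their images. We use three known results.

**Fact 4.1** (Cylindrical decomposition; see Basu *et al.* 2006) *For every $k\ge1$ there is a $c_k$ with the following property. Given at most $t$ real polynomials of degree at most $t$ in $k$ variables, where $t\ge2$, one can partition $\mathbb R^k$ into at most $t^{c_k}$ connected semialgebraic cells of complexity at most $t^{c_k}$ on which all the polynomials have constant sign. On each cell that is not open, the deletion of some coordinate is injective.*

**Fact 4.2** (Pila and Wilkie 2006) *For every definable family of subsets of $[0,1]^k$ of dimension less than $k$, and every $r$, there is a $J$ such that each member is covered by the images of at most $J$ $r$-charts.*

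Let $\Phi$ be a first-order formula over the ordered field of reals with additional relation symbols. Interpret each symbol as a semialgebraic set of complexity at most $t$, or as the graph of $\exp$ restricted to a compact interval. We call any set that $\Phi$ defines in this way a *$(\Phi,t)$-set*.

**Fact 4.3** (Binyamini *et al.* 2024) *For every $\Phi$ there is a $c$ such that every $(\Phi,t)$-set $Z\subseteq[0,1]^k$ of dimension less than $k$ has, for all $r\ge1$ and $0<\eta<1$, an $(r,\eta)$-cover with at most $(2+t+r+\log(1/\eta))^c$ charts.*

Fact 4.3 is the parametrization lemma of that paper for restricted sub-Pfaffian sets. In the terminology of (Binyamini and Vorobjov 2022), a $(\Phi,t)$-set has format bounded in terms of $\Phi$ and degree polynomial in $t$. Neither depends on the real coefficients or on the compact intervals. We use Fact 4.3 only for the standard sigmoid.

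**Theorem 4.1** (a) *Fix a definable family of subsets of $[0,1]^k$ and $\varepsilon>0$. Every member is represented by a semialgebraic set of complexity $O(2^{\varepsilon n})$.*

(b) *Fix $\Phi$ and $b$. For $n\ge2$, every $(\Phi,n^b)$-set in $[0,1]^k$ is represented by a semialgebraic set of complexity $n^{O(1)}$.*

*The implied constants depend only on the fixed data.*

We first enclose a set of lower dimension in thin algebraic neighbourhoods. This use of the pigeonhole principle follows (Wilkie 2015; Habegger 2018). We give the proof because part (b) needs explicit estimates.

**Proposition 4.1** *Fix $k\ge1$. For integers $n,\mu\ge1$ put*

$$r=\mu^k,\qquad D=2\mu^{k-1},\qquad\lambda=2^{-nkD}.$$

*There is an $\eta\in(0,1)$ with $\log(1/\eta)=O(nr)$ for which the following holds. If $Z\subseteq[0,1]^k$ has an $(r,\eta)$-cover with $J$ charts, then there are $O(J\,2^{4k^2n/\mu})$ nonzero integer polynomials, of degree less than $D$ in each variable, such that every $z\in Z$ satisfies $|P(z)|<\lambda$ for one of them. The implied constants depend only on $k$.*

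**Proof.** Set

$$K=4kD^{k+1}(r+1)^k\,2^{r+k^2D},\qquad B=\frac{2K^2}{\lambda},\qquad\eta=\frac{\lambda}{K^2B}.$$

Since $D\le2r$, we have $K=2^{O(r)}$. Hence $\log(1/\eta)=O(nr)$ and $\eta^{-1/r}=O(2^{4kn/\mu})$.

Let $\phi$ be an $r$-chart. Consider a product of $e\le kD$ of its coordinates. By the Leibniz rule, its derivative of order $\alpha$, divided by $\alpha!$, is a sum of at most $2^{|\alpha|+(k-1)e}$ terms, each of absolute value at most 1 when $|\alpha|\le r$. So every polynomial $P$ of degree less than $D$ in each variable, with coefficients in $[-B,B]$, satisfies

$$|\partial^\alpha(P\circ\phi)|/\alpha!\le KB\qquad(|\alpha|\le r).\tag{3}$$

Such a $P$ is $(KB/4)$-Lipschitz on $[0,1]^k$. Also, there are at most $K/4$ multi-indices with $|\alpha|\le r$.

Cut the domain of $\phi$ into cubes of side $\ell=1/\lceil\eta^{-1/r}\rceil$. There are $O(2^{4k^2n/\mu})$ of them. We find one polynomial for each cube $Q$.

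Associate with $P$ the Taylor coefficients of $P\circ\phi$ of order less than $r$ at the centre of $Q$. There are at most $R=r^{k-1}$ such coefficients. Cut $[-KB,KB]$ into $B^2$ intervals of length $\lambda/K$. The number of polynomials with coefficients in $\{0,\dots,B\}$ is

$$(B+1)^{D^k}>B^{2R}.$$

So for two of them, all corresponding Taylor coefficients lie in the same intervals. Their difference $P$ is nonzero, satisfies (3), and has all these Taylor coefficients bounded by $\lambda/K$. By Taylor's theorem, on $Q$ we have

$$|P\circ\phi|\le\frac K4\cdot\frac\lambda K+\frac K4\cdot KB\,\ell^r\le\frac\lambda2.$$

Moving a point of $[0,1]^k$ by at most $\eta$ within this cube changes $P$ by at most $KB\eta/4\le\lambda/4$. The claim follows. ♠

The next step lowers the dimension.

**Proposition 4.2** *Let $F\subseteq[0,1]^k$, and let $P_1,\dots,P_M$ be polynomials as in Proposition 4.1 for the boundary $\partial F$ of $F$ in $\mathbb R^k$. There are semialgebraic sets $C$ of complexity $D^{O(1)}$, each with a coordinate deletion $\pi_C$, such that the following holds. If all sets*

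$$F_C=\pi_C(F\cap C)\subseteq[0,1]^{k-1}$$

*are represented with complexity at most $t\ge1$, then $F$ is represented with complexity at most $(M+D)^{c}\,t$. The exponents depend only on $k$.*

**Proof.** Apply Fact 4.1 to the polynomials $P_i\pm\lambda$. A cell on which all $|P_i|\ge\lambda$ is connected and misses $\partial F$. Hence it is contained in $F$ or disjoint from $F$. Therefore

$$S_0=\{z\in F:\ |P_i(z)|\ge\lambda\text{ for all }i\}$$

is a union of cells, and it is semialgebraic of complexity $(M+D)^{O(1)}$.

Next apply Fact 4.1 to each $P_i$ separately. Let $C$ range over the resulting cells on which $P_i=0$. There are at most $MD^{O(1)}$ of them, each of complexity $D^{O(1)}$. None is open, so each has an injective coordinate deletion $\pi_C$. Let $S_C$ represent $F_C$, and put

$$S=S_0\cup\bigcup_C\bigl(C\cap\pi_C^{-1}(S_C)\bigr).$$

This set has the stated complexity.

Let $z\in\Gamma_n^k$. If $z\in C$, then $\pi_C(z)\in\Gamma_n^{k-1}$, and injectivity gives

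$$z\in F\iff\pi_C(z)\in F_C\iff\pi_C(z)\in S_C.$$

Thus $z\in S$ implies $z\in F$. Conversely, let $z\in F\setminus S_0$. Then $|P_i(z)|<\lambda$ for some $i$. But $P_i(z)$ is an integer multiple of $\lambda$, so $P_i(z)=0$. Hence $z$ lies in some $C$, and $z\in S$. ♠

**Proof of Theorem 4.1.** We use induction on $k$, the case $k=0$ being trivial. The boundary of a definable subset of $\mathbb R^k$ is uniformly definable and has dimension less than $k$ (van den Dries 1998, Chapter 4).

(a) Choose a constant $\mu$ with $4k^2c/\mu\le\varepsilon/2$, where $c$ is the exponent in Proposition 4.2. By Fact 4.2, a bounded number of $r$-charts covers $\partial F$. Proposition 4.1 gives $M=O(2^{4k^2n/\mu})$ polynomials, and $D$ is constant.

The sets $C$ now have complexity bounded independently of $n$ and $F$. Taking their coefficients as parameters, we see that all sets $F_C$ belong to one definable family in dimension $k-1$. By induction they are represented with complexity $O(2^{\varepsilon n/2})$. Proposition 4.2 gives the claim.

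(b) Choose $\mu=n$. Then $r$, $D$ and $\log(1/\eta)$ are polynomial in $n$. By Fact 4.3, so is the number of charts needed for $\partial F$. Hence $M=n^{O(1)}$. Each $F_C$ is a $(\Phi',n^{O(1)})$-set, where $\Phi'$ is one of $k$ formulas determined by $\Phi$. The induction hypothesis and Proposition 4.2 finish the proof. ♠

**Proof of Theorems 1.2(a) and 1.3(b).** Put $z=2^{-n}(X_1,\dots,X_k)$. The output of the net is a function of $z$ and is defined for all real $z$. Let $F$ be the set of $z\in[0,1]^k$ where it is at least $t_C$.

We may assume that all forward edges are present, some with weight zero. As the weights and $t_C$ vary, the sets $F$ then form one definable family. For $\gamma=\sigma$ they are $(\Phi,O(1))$-sets for one $\Phi$, because in any given net the arguments of $\exp$ stay in a compact interval. Theorem 4.1 provides a set $S$ of some complexity $t$ that represents $F$.

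The bits of each $X_i$ can be found by $n$ threshold gates, starting with the most significant bit. From them, school multiplication computes all monomials of degree at most $t$ in $X_1,\dots,X_k$, in binary, with $O(t^{k+1}n^2)$ gates. Each atom $P(z)\ge0$ is now one threshold gate with real weights. Another $O(t)$ gates evaluate the formula for $S$.

For tame $\gamma$ we may take $t=O(2^{\varepsilon n/(k+2)})$, and for $\sigma$ we may take $t=n^{O(1)}$. ♠

**Proof of Theorem 1.2(b).** Let $L$ be a Lipschitz constant for $\gamma$. Round every weight on an input bit to a multiple of $2^{-p}$. If $e_i$ is the largest resulting change in the affine combination at gate $i$, then

$$e_i\le W2^{-p}+WL\sum_{j<i}e_j.$$

So the output changes by at most $W2^{-p}(1+WL)^{s-1}$. For some $p=O(\log W)$ this is less than $1/W$, and the rounded net still computes $f$. The input bits contribute $2^{-p}$ times an integer linear form to each of its gates. Hence it reads $s$ integers of $O(\log W)$ bits, and part (a) applies with a suitably smaller $\varepsilon$. ♠

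**Remark 4.1** (a) *Tameness cannot be replaced by three continuous derivatives in Theorem 1.2. Take $m_n=\lfloor n/5\rfloor$ in the proof of Theorem 1.1. The series for $g$ still converges in $C^3$, and the same count applies. This gives an increasing Lipschitz $C^3$ activation for which two gates, with weights at most $2^n$ and separation $1/2$, replace $\Omega(2^{n/20})$ threshold gates.*

(b) *Our simulations do not cover nets that have both unbounded weights and unrelated real weights on the individual input bits. We do not know whether such nets of constant size have subexponential simulations for every tame activation, or polynomial simulations for $\sigma$. By Theorem 1.3(a), a proof of the latter would have to use a property of $\sigma$ that some piecewise analytic tame sigmoids lack.*
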